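# Emergent grid codes in the optimal packing of attractor states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal packing model of Vastola (2025) arranges attractor states so that internal transitions imitate those of the environment at a low cost in activity. What does the optimal arrangement look like when the environment is very large? We answer this for the nearest-neighbor walk on a torus of $M$ sites of the lattice $\mathbb Z^d$, $A_d$ or $E_8$, with a fixed activity penalty $0<\alpha<2$. The only length in the transition rule is one step, yet the optimal code becomes asymptotically periodic, with a period of order $\sqrt{\log M}$ steps. Its periods form a magnified, unrotated copy of the environment's lattice. For example, a triangular environment gives a hexagonal grid code, and a face-centered cubic environment gives a face-centered cubic one. With perfect encoding, the result holds for the unique global minimizer. With noisy encoding, it holds for every minimizer among symmetric configurations, provided the encoding bias exceeds a constant that does not depend on $M$. For small $\alpha$, every bias is allowed.

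## 1. Introduction

A neural representation of space has to keep neighboring places close together and distant places apart, and it has limited activity with which to do both. Vastola (2025) posed this compromise as a packing problem for the attractor states that represent a Markov chain. He analyzed symmetric solutions for uniform transitions and for a ring of four states. For longer rings he derived large-bias stationarity equations, which were left unsolved, and he named tori and lattices as further candidates for study.

Does an optimal packing develop a spatial scale of its own? The question is prompted by grid cells, whose responses repeat on a hexagonal lattice although the environment does not (Hafting et al., 2005). Symmetry does not settle it. Translation-invariant statistics are known to yield representations made of Fourier modes (Stachenfeld et al., 2017; Karkada et al., 2026; Storan et al., 2026), including under cross-entropy losses (Du et al., 2026). But a code is periodic only if its power sits at a few compatible wave vectors. Normative theories usually obtain this from band-pass inputs, nonnegative rates, a prescribed local metric, or a limited number of neurons (Dordek et al., 2016; Sorscher et al., 2019; Dorrell et al., 2023; Schaeffer et al., 2023; Xu et al., 2025; see Dorrell and Whittington, 2026, for a review). The packing objective has none of these ingredients.

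We show that it nevertheless produces grid codes, for nearest-neighbor walks on large tori of $\mathbb Z^d$, $A_d$ and $E_8$. We assume a penalty $0<\alpha<2$ and sufficiently reliable encoding. When encoding is noisy we optimize over symmetric configurations, as Vastola does.

The mechanism is geometric. Separating $M$ states takes a sphere of radius about $\sqrt{\log M}$, while neighbors stay a bounded distance apart. The objective then rewards laying the environment on this sphere with as little bending as possible, which selects one wavelength. A small anisotropy in the bending cost selects the directions of the waves, and we determine its sign using theta series.

## 2. Mathematical formulation of the lattice packing problem

We use Vastola's model, in the coordinates that make neural noise isotropic.

**Environment dynamics.** Let $\Lambda\subset\mathbb R^d$ be $\mathbb Z^d$ ($d\ge1$), $A_d$ ($d\ge2$) or $E_8$, scaled so that its shortest nonzero vectors have length one (Conway and Sloane, 1999). Thus
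$$A_d=2^{-1/2}\Big\{m\in\mathbb Z^{d+1}:\sum_i m_i=0\Big\},$$
so $A_2$ is the triangular lattice and $A_3$ is the face-centered cubic lattice. Let $R$ be the set of unit vectors of $\Lambda$, and $G$ the group of orthogonal maps preserving $\Lambda$. This group is transitive on $R$, and contains $-1$ and the reflection along each $\nu\in R$. Angle brackets denote averages over $\nu\in R$ or $g\in G$.

The state space is $\mathcal X=\Lambda/N\Lambda$, with $M=N^d$ equally likely states. The environment moves from $x$ to $x+\nu$, with $\nu$ uniform on $R$. The case $\Lambda=\mathbb Z$ is the ring. For $k\in\mathcal X$, $|k|$ is the length of a shortest representative.

**Internal dynamics, encoding and decoding.** State $x$ has an attractor $r_x\in\mathbb R^D$, where $D\ge M$. Put $w_{xy}=e^{-\|r_x-r_y\|^2/2}$ for $x\ne y$, $w_{xx}=0$, and $Z_x=\sum_yw_{xy}$. Internal transitions, encoding and decoding are given by
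$$q(y|x)=\frac{w_{xy}}{Z_x},\qquad p_e(y|x)=\frac{e^b\mathbf 1_{x=y}+w_{xy}}{e^b+Z_x},\qquad p_d(x|y)=\frac{p_e(y|x)}{\sum_{x'}p_e(y|x')}.$$
Here $b\in[0,\infty]$ is the bias, and $b=\infty$ means perfect encoding and decoding.

**Cost function.** Let $p_{int}$ be the kernel obtained by encoding, making one internal transition, and decoding. The cost is
$$J=-\frac1M\sum_x\big\langle\log p_{int}(x+\nu|x)\big\rangle+\frac{\alpha}{2M}\sum_x\|r_x\|^2 .$$
A configuration is *symmetric* if its pairwise distances are invariant under translations and under $G$. A *symmetric optimum* minimizes $J$ among symmetric configurations. Since $J$ is continuous and coercive, global minimizers and symmetric optima exist. Both have $\sum_xr_x=0$, because centering preserves distances and lowers the penalty.

Throughout, $a=\alpha/2$, $L=\log M$ and $\delta=(\log L)/L$.

## 3. Initial observations: convexity and bending

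**Perfect encoding.** At $b=\infty$, the cost is that of stochastic neighbor embedding (Hinton and Roweis, 2002) with a quadratic penalty. A standard convexity argument then applies (compare Globerson et al., 2007; Du et al., 2026).

**Proposition 1.** *If $b=\infty$, the global minimizer is unique up to an orthogonal map, and it is symmetric.*

*Proof.* The Gram matrices of centered configurations form a convex set, since $D\ge M$. On this set, $J$ is a linear function plus the average of the convex functions $\log Z_x$. Between two minimizers, each $\log Z_x$ must be affine. So the difference of their squared distances $\|r_x-r_y\|^2$ does not depend on $y\ne x$. Being symmetric in $x$ and $y$, this difference is a single constant.

The two minimizers therefore have the same $q$, and hence the same penalty. The penalty of a centered configuration is proportional to $\sum_{x,y}\|r_x-r_y\|^2$, so the constant is zero. Uniqueness implies symmetry. ∎

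**Reducing to a kernel.** A centered symmetric configuration has $r_x\cdot r_{x+k}=K(k)$ for a $G$-invariant function $K$. For any configuration with such a Gram matrix, centered or not, define
$$W=K(0),\qquad \psi(k)=W-K(k)=\tfrac12\|r_{x+k}-r_x\|^2,\qquad \beta=\psi(\nu)\quad(\nu\in R).$$
Let $w(k)=e^{-\psi(k)}$ for $k\ne0$ and $w(0)=0$. Put $Z=\sum_kw(k)$ and $q=w/Z$. With $\epsilon=e^{-b}$, an encoding error has probability $\eta=\epsilon Z/(1+\epsilon Z)$. The encoder and decoder are the same convolution kernel, so
$$p_{int}=(1-\eta)^2q+2\eta(1-\eta)\,q*q+\eta^2\,q*q*q,\qquad J=aW-\log p_{int}(\nu).\tag{1}$$

Since $K$ is positive definite,
$$K(k)=W\int\cos(k\cdot\theta)\,d\mu(\theta)$$
for a $G$-invariant probability measure $\mu$ on the Voronoi cell $\Omega$ of $2\pi\Lambda^*$, where $\Lambda^*$ is the dual lattice. We call $\mu$ the spectrum. Define
$$\lambda(\theta)=\langle1-\cos(\nu\cdot\theta)\rangle=\frac{|\theta|^2}{2d}+O(|\theta|^4).$$
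Since $R$ generates $\Lambda$, we have $\lambda\asymp|\theta|^2$ on $\Omega$. Fixing $W$ and $\beta$ imposes one constraint on the spectrum:
$$\int\lambda\,d\mu=\lambda_0:=\beta/W.\tag{2}$$

**Bending.** A flat copy of the lattice with the same edge length would have $\psi(k)=\beta|k|^2$. The shortfall is
$$\beta|k|^2-\psi(k)=W\int\phi_k\,d\mu,\qquad \phi_k(\theta)=|k|^2\lambda(\theta)-\langle1-\cos(gk\cdot\theta)\rangle.\tag{3}$$
The next lemma says that bending can only bring states closer together.

**Lemma 2.** *For every $k\in\Lambda$ we have $\phi_k\ge0$. For $\nu\in R$, $\phi_\nu=0$ and $\phi_{2\nu}\ge2\lambda^2$.*

*Proof.* Clearly $\phi_0=\phi_\nu=0$. The addition formula for the cosine gives
$$\phi_{k+\nu}+\phi_{k-\nu}-2\phi_k=2\big\langle(1-\cos(gk\cdot\theta))(1-\cos(g\nu\cdot\theta))\big\rangle\ge0.$$
Taking $k=\nu$ and using Jensen's inequality gives the bound on $\phi_{2\nu}$.

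For each $k\ne0$ there is a $\nu$ for which the integer $m=2k\cdot\nu$ is at least $2$. For $\mathbb Z^d$, use a nonzero coordinate. For $A_d$, use a positive and a negative coordinate. For $E_8$, failure would mean $2k\cdot\nu\in\{0,\pm1\}$ for all $\nu$. The second and fourth moments of $2k\cdot\nu$ would then agree. They equal $|k|^2/2$ and $3|k|^4/5$, because $G$-invariant polynomials of these degrees are radial. This forces $|k|^2=5/6$, which is impossible.

The sequence $j\mapsto\phi_{k-j\nu}$ is convex. By reflection, it has equal values at $j=0$ and $j=m$. Hence $\phi_k\ge\phi_{k-\nu}$. Since $|k-\nu|^2=|k|^2-m+1<|k|^2$, induction finishes the proof. ∎

## 4. Results: grid codes for cyclic and toroidal topologies

Let $V$ be the set of shortest nonzero vectors of $\Lambda^*$, let $v$ be their length, and let $U=V/v$. For our lattices, $V$ generates $\Lambda^*$ and is a single $G$-orbit. The *grid pattern*
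$$\Gamma(u)=\frac1{|V|}\sum_{\xi\in V}\cos(2\pi\xi\cdot u)$$
is $\Lambda$-periodic, and it equals its maximum $1$ exactly on $\Lambda$. Put $\Theta(\beta)=\sum_{k\in\Lambda\setminus\{0\}}e^{-\beta|k|^2}$.

**Theorem 3.** *Let $\Lambda$ be $\mathbb Z^d$, $A_d$ or $E_8$, and let $0<\alpha<2$. There is a finite $b_0=b_0(\Lambda,\alpha)\ge0$, equal to $0$ for all sufficiently small $\alpha$, such that the following holds for all sufficiently large $N$, every $b\in[b_0,\infty]$, and every symmetric optimum. Constants depend only on $\Lambda$ and $\alpha$.*

*(i) Size. We have $W=\log M+O(1)$, $\beta\asymp1$ and $Z\asymp1$.*

*(ii) Periodicity. Let $\ell=2\pi v\sqrt{W/(2d\beta)}$, so that $\ell\asymp\sqrt{\log M}$. For all $x\in\mathcal X$ and $k\in\Lambda$,*
$$\left|\frac{r_x\cdot r_{x+k}}{W}-\Gamma\!\left(\frac k\ell\right)\right|\le C\,\frac{|k|}{\ell}\sqrt{\frac{\log\log M}{\log M}}.$$

*(iii) Separation of repeats. Fix $z\in\Lambda\setminus\{0\}$, and let $k$ be a lattice point nearest to $\ell z$. For $N$ large in terms of $z$,*
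$$2\log\log M\le\|r_{x+k}-r_x\|^2\le C|z|^2\log\log M.$$

*(iv) Perfect encoding. If $b=\infty$, these statements describe the unique global minimizer. Moreover $\beta\to\beta_\alpha$, the unique solution of*
$$-\frac{\Theta'(\beta_\alpha)}{\Theta(\beta_\alpha)}=\frac{2}{2-\alpha}.$$

The proof is in Appendices A–E. The upper limit on $\alpha$ cannot be raised. At $b=\infty$, Jensen's inequality and $\sum_kK(k)=0$ give
$$J=aW-K(\nu)+\log\sum_{k\ne0}e^{K(k)}\ge\Big(a-1-\frac1{M-1}\Big)W+\log(M-1).$$
So for $\alpha>2$ and large $M$, all states collapse to the origin.

### 4.1 The shape of the optimal code

The theorem specializes as follows.

| Environment | Limiting correlation | Period $\ell$ | Degree of the term that selects directions |
|---|---|---|---|
| Ring | one cosine | $2\pi\sqrt{W/(2\beta)}$ | none needed |
| $\mathbb Z^d$, $d\ge2$ | $d$ cosines, square or cubic grid | $2\pi\sqrt{W/(2d\beta)}$ | 4 |
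| Triangular | 3 cosines, hexagonal grid | $2\pi\sqrt{W/(3\beta)}$ | 6 |
| $A_d$, $d\ge3$ | $d+1$ cosines, $A_d$ grid | $2\pi\sqrt{W/((d+1)\beta)}$ | 4 |
| $E_8$ | 120 cosines, $E_8$ grid | $\pi\sqrt{W/\beta}$ | 8 |

For example, a ring with $\alpha=1$ and $b=\infty$ has $\beta_\alpha\approx0.38$, and $\ell/\sqrt{\log M}$ tends to about $7.2$.

By (iii), states one period apart have correlation tending to one, while their distance in units of the noise tends to infinity. So the code repeats without confusing the repeats.

This takes many dimensions. Each attractor has at most $1+e^{1/2}Z=O(1)$ attractors within distance one. A volume comparison gives $M\le C(1+2\sqrt W)^{D'}$, where $D'$ is the dimension of their span. Hence $D'\ge(2-o(1))\log M/\log\log M$.

The periodicity is also visible in single neurons, whichever orthonormal basis is taken to define them. Let $f_i(x)$ be the coordinates of $r_x$, and take $k$ as in (iii). The mean squares of $f_i(x+k)-f_i(x)$ sum to $O(\log L)$, while the variances of the $f_i$ sum to $W\sim L$. By Markov's inequality, all but a vanishing fraction of the variance belongs to neurons whose relative mean-square change under this shift tends to zero. The same shifts work for all these neurons, as they do within a grid module.

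### 4.2 Why one wavelength and one lattice are selected

We outline the proof. Given an optimum, we build a competitor with exactly the same $W$ and $\beta$, whose spectrum is close to $(2\pi/\ell)V$. Using (3), we bound the difference of their costs from below by an expression linear in the two spectra. It has the form $\int\Phi\,d(\mu-\mu')$, where $\Phi=\sum_k\gamma(k)\phi_k$ and the weights $\gamma(k)$ are close to $e^{-\beta|k|^2}$.

Lemma 2 gives $\Phi\asymp\lambda^2$. The mean of $\lambda$ is fixed by (2), so spreading the spectrum over several wavelengths is costly.

The directions are decided by the first non-radial Taylor term of $\Phi$. Different lattice vectors contribute to it with different signs. We show that their Gaussian sum favors the directions $U$ for every $\beta>0$. For $\mathbb Z^d$ and $A_d$, the Jacobi triple product turns this sum into the expectation of a nonnegative quantity. For $E_8$, the sum is controlled by the cusp form of weight 12.

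## 5. Discussion

In the regime of Theorem 3, matching one-step transition statistics at low activity is enough to produce a grid code. Its period is much longer than a step and much shorter than the environment.

The closest earlier mechanism is that of Xu et al. (2025). They prescribe the norm and local metric of a code, and explain hexagonal tori through the fourth-order deviation from local isometry. Our bending cost is a relative of that deviation. Here, however, the norm, the metric and the approximate torus all come out of the optimization, and spectra of arbitrary support are allowed to compete. On the triangular lattice our fourth-order term has no preferred direction, so the sixth-order term is needed. Mathis et al. (2015) obtain hexagonal and face-centered cubic grids by comparing codes that are assumed to be periodic. Du et al. (2026) reduce a related cyclic cross-entropy problem to a convex program for a circulant matrix. That corresponds to Proposition 1, whereas Theorem 3 determines the asymptotic solution.

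The result has limits. The shape and orientation of the grid are inherited from the microscopic lattice, so it does not explain hexagons in an isotropic continuum. It does show that a discretization can dictate the large-scale pattern, however many sites fit into one period. This is a caution for numerical studies. The error bound also decays slowly, and we make no quantitative claim for environments of moderate size.

Several questions remain. For finite $b$, we have not shown that a symmetric optimum is a global minimizer. We have not treated $b<b_0$, so the theorem does not address Vastola's suggestion that nearly regular polygons appear at the onset of nontrivial solutions. Finally, it would be interesting to know whether $D_d$, $E_6$, $E_7$ and the Leech lattice also reproduce themselves, and what happens for walks with longer steps.

## References

- M. Balázs and R. Bowen. Product blocking measures and a particle system proof of the Jacobi triple product. *Ann. Inst. H. Poincaré Probab. Statist.*, 2018.
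- J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.
- Y. Dordek, D. Soudry, R. Meir and D. Derdikman. Extracting grid cell characteristics from place cell inputs using non-negative principal component analysis. *eLife*, 2016.
- W. Dorrell, P. Latham, T. Behrens and J. Whittington. Actionable neural representations: grid cells from minimal constraints. *ICLR*, 2023.
- W. Dorrell and J. Whittington. If grid cells are the answer, what is the question? A review of normative grid cell theory. arXiv:2601.12424, 2026.
- Z. Du, H. He and W. Su. Uncovering symmetry transfer in large language models via layer-peeled optimization. arXiv:2605.12756, 2026.
- W. Ebeling. *Lattices and Codes*, 3rd ed. Springer, 2013.
- A. Globerson, G. Chechik, F. Pereira and N. Tishby. Euclidean embedding of co-occurrence data. *JMLR*, 2007.
- T. Hafting, M. Fyhn, S. Molden, M.-B. Moser and E. I. Moser. Microstructure of a spatial map in the entorhinal cortex. *Nature*, 2005.
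- G. Hinton and S. Roweis. Stochastic neighbor embedding. *NeurIPS*, 2002.
- J. E. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.
- D. Karkada, D. Korchinski, A. Nava, M. Wyart and Y. Bahri. Symmetry in language statistics shapes the geometry of model representations. arXiv:2602.15029, 2026.
- A. Mathis, M. Stemmler and A. Herz. Probable nature of higher-dimensional symmetries underlying mammalian grid-cell activity patterns. *eLife*, 2015.
- R. Schaeffer, M. Khona, T. Ma, C. Eyzaguirre, S. Koyejo and I. Fiete. Self-supervised learning of representations for space generates multi-modular grid cells. *NeurIPS*, 2023.
- B. Sorscher, G. Mel, S. Ganguli and S. Ocko. A unified theory for the origin of grid cells through the lens of pattern formation. *NeurIPS*, 2019.
- K. Stachenfeld, M. Botvinick and S. Gershman. The hippocampus as a predictive map. *Nature Neuroscience*, 2017.
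- L. Storan, A. Tolias and N. Miolane. Group-invariant statistics determine embedding geometry: harmonic analysis of representations from Bach to the night sky. arXiv:2610.00647, 2026.
- J. J. Vastola. Optimal packing of attractor states in neural representations. arXiv:2504.12429, 2025.
- D. Xu, R. Gao, W.-H. Zhang, X.-X. Wei and Y. N. Wu. On conformal isometry of grid cells: learning distance-preserving position embedding. *ICLR*, 2025.

## Appendix A. Details of the anisotropy calculation

**The first non-radial invariant.** For each lattice we define an integer $n$ and a nonnegative $G$-invariant form $\chi$ of degree $2n$.

- For $\mathbb Z^d$: $n=2$ and $\chi=\sum_{i\ne j}\theta_i^2\theta_j^2$. For the ring this is zero.
- For $A_d$ with $d\ge3$: $n=2$ and $\chi=\sum(\theta_i-\theta_j)^2(\theta_k-\theta_l)^2$, summed over distinct $i,j,k,l$. Here $\theta$ has $d+1$ coordinates with sum zero.
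- For $A_2$: $n=3$ and $\chi=|\theta|^6(1+\cos6\varphi)$, where $\varphi$ is the angle between $\theta$ and a vector of $R$.
- For $E_8$: $n=4$ and $\chi=\sum_{\nu\in R}t_\nu^2\,(t_\nu^2-|\theta|^2/4)^2\,(|\theta|^2-t_\nu^2)$, where $t_\nu=\nu\cdot\theta$.

Invariant forms of degree less than $2n$ are radial, and those of degree $2n$ are spanned by $|\theta|^{2n}$ and $\chi$. In the first two cases this follows by writing symmetric polynomials in power sums. In the last two it follows from the degrees of the basic invariants, which are $2,6$ and $2,8,12,\dots$ respectively (Humphreys, 1990, Ch. 3).

On the unit sphere,
$$\chi(\theta)\asymp\operatorname{dist}(\theta,U)^2.\tag{4}$$
For $\mathbb Z^d$ and $A_2$ this is immediate. In the other cases it suffices, by smoothness and compactness, to identify the zeros and give a quadratic lower bound near them.

For $A_d$, sort the coordinates. If $\chi=0$, the index pairs $(1,d+1)$ and $(2,d)$ force $\theta_2=\dots=\theta_d$. The pairs $(1,2)$ and $(d,d+1)$ then force all but one of the coordinates to be equal. These are exactly the directions $U$. Near such a direction, with exceptional coordinate $1$, we have $\chi\ge c\sum_{k,l\ge2}(\theta_k-\theta_l)^2$.

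For $E_8$, $\chi=0$ means that every $2t_\nu$ is an integer. Equivalently $2\theta\in\Lambda^*=2\Lambda$, that is, $\theta\in R=U$. Near $\nu\in R$, the term indexed by $\nu$ is comparable to $1-t_\nu^2$. This proves (4).

**The sign of the anisotropy.** The Taylor series of $\phi_k$ begins in degree four. Its term of degree $2n$ is
$$\frac{(-1)^n}{(2n)!}\Big[\langle(gk\cdot\theta)^{2n}\rangle-|k|^2\langle(\nu\cdot\theta)^{2n}\rangle\Big]\equiv c_k\,\chi(\theta),\tag{5}$$
where $\equiv$ means equality up to a multiple of $|\theta|^{2n}$. For $d\ge2$, this defines $c_k$. We have $|c_k|\le C|k|^8$, and $c_k=0$ for $|k|\le1$.

**Lemma 4.** *Let $d\ge2$ and $\beta_0>0$. There is $\kappa=\kappa(\Lambda,\beta_0)\in(0,1]$ such that, for all $\beta\ge\beta_0$,*
$$\sum_kc_ke^{-\beta|k|^2}\ge\kappa\sum_k|c_k|e^{-\beta|k|^2}>0.$$

*Proof.* Let $m_2$ be the smallest value of $|k|^2$ above $1$. It is $3$ for $A_2$ and $2$ otherwise. The second sum is $O(e^{-m_2\beta})$, so it suffices to bound the first from below by $ce^{-m_2\beta}$. Let $k$ be random on $\Lambda$, with probability proportional to $e^{-\beta|k|^2}$. The first sum is $(1+\Theta(\beta))\,\mathbb Ec_k$.

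The Jacobi triple product states that, for $0<Q<1$,
$$\sum_{m\in\mathbb Z}Q^{m^2}z^m=\prod_{j\ge1}(1-Q^{2j})(1+Q^{2j-1}z)(1+Q^{2j-1}z^{-1}).$$
We use its well-known probabilistic reading (see Balázs and Bowen, 2018). An integer with probabilities proportional to $Q^{m^2}$ has the law of $\sum_j(B_j^+-B_j^-)$, where the $B_j^\pm$ are independent Bernoulli variables with odds $Q^{2j-1}$. Write $P_4=\sum_i\theta_i^4$.

*The case $\mathbb Z^d$.* Take $Q=e^{-\beta}$. A Bernoulli variable of variance $u$ has fourth cumulant $u-6u^2$. Summing over the Bernoulli variables of one coordinate, we get
$$\mathbb E(k\cdot\theta)^4\equiv\sum(u-6u^2)\,P_4,\qquad \mathbb E|k|^2\,\langle(\nu\cdot\theta)^4\rangle=\sum u\;P_4.$$
Since $P_4\equiv-\chi$, it follows that $\mathbb Ec_k=\frac14\sum u^2\ge cQ^2$.

*A representation for $A_d$.* Take $Q=e^{-\beta/2}$. The vector $\sqrt2\,k$ consists of $d+1$ independent integers as above, conditioned to have sum zero. Let $I_j^\pm$ be the set of coordinates in which $B_j^\pm=1$. The conditioning involves only the sizes of these sets. Given all the sizes, the sets are independent and uniform, and
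$$k=\sum_{j,\pm}\pm2^{-1/2}\,\Pi\mathbf 1_{I_j^\pm},\tag{6}$$
where $\Pi$ projects onto the sum-zero hyperplane. Almost surely this is a finite sum, and its terms are centered. Any specified finite pattern of sets compatible with the conditioning has probability at least $c(\Lambda,\beta_0)$ times the product of its odds.

*The case $A_d$, $d\ge3$.* For a uniform set $I$ of given size, let $\pi_j=\Pr(\{1,\dots,j\}\subset I)$. Put
$$u=\pi_1-\pi_2,\qquad u'=\pi_2-2\pi_3+\pi_4=\Pr(1,2\in I,\ 3,4\notin I).$$
Expanding, and using $\sum_i\theta_i=0$, gives
$$\mathbb E\Big(\sum_{i\in I}\theta_i\Big)^2=u|\theta|^2,\qquad \mathbb E\Big(\sum_{i\in I}\theta_i\Big)^4=(u-6u')P_4+3u'|\theta|^4.$$
Given the sizes, (6) therefore yields $\mathbb E(k\cdot\theta)^4\equiv\frac14\sum(u-6u')P_4$ and $\mathbb E|k|^2=\frac d2\sum u$, with sums over the sets. Also $\langle(\nu\cdot\theta)^4\rangle\equiv P_4/(2d)$. So the conditional mean of the bracket in (5) is $\equiv-\frac32\sum u'\,P_4$.

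Direct expansion gives $\chi\equiv-4d(d+1)P_4$. Hence $\mathbb Ec_k$ is a positive multiple of $\mathbb E\sum u'$. Every $u'$ is nonnegative. Patterns with $|I_1^+|=|I_1^-|=2$ and all other sets empty contribute at least $cQ^4=ce^{-2\beta}$.

*The case $A_2$.* Identify the plane with $\mathbb C$, so that $R$ consists of the sixth roots of unity. Then
$$\langle(gk\cdot\theta)^6\rangle\equiv\tfrac1{32}\operatorname{Re}(k^6)\,|\theta|^6\cos6\varphi.$$
So $c_k$ is a fixed positive multiple of $|k|^2-\operatorname{Re}k^6$.

Given the sizes, each nonzero term $Y$ of (6) is uniform on a centered equilateral triangle. On that triangle $Y^3=i\sigma\,3^{-3/2}$, with a fixed sign $\sigma=\pm1$. Moreover $\mathbb EY^j=0$ unless $3$ divides $j$. If there are $m$ such terms, then $\mathbb E|k|^2=m/3$ and
$$\mathbb Ek^6=-\frac m{27}-\frac{20}{27}\sum_{j<j'}\sigma_j\sigma_{j'}=\frac m3-\frac{10}{27}\Big(\sum_j\sigma_j\Big)^2.$$
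Averaging over the sizes,
$$\mathbb E\big(|k|^2-\operatorname{Re}k^6\big)=\frac{10}{27}\,\mathbb E\Big(\sum_j\sigma_j\Big)^2.$$
Patterns with $|I_1^+|=|I_2^+|=1$, $|I_1^-|=2$ and all other sets empty have three equal signs. They contribute at least $cQ^6=ce^{-3\beta}$.

*The case $E_8$.* Let $\bar\chi>0$ be the mean of $\chi$ on the unit sphere, and put $H=\bar\chi|\theta|^8-\chi$. Then $H\equiv\sum_\nu(\nu\cdot\theta)^8$, and $H=\bar\chi$ on $R$. The Laplacian of $H$ is an invariant sextic with spherical mean zero, so $H$ is harmonic.

The polynomial $\langle(gk\cdot\theta)^8\rangle$ is invariant in each variable. Its spherical mean in either variable is radial in the other. So it is a combination of $|k|^8|\theta|^8$ and $H(k)H(\theta)$. Taking $k\in R$ shows that the second coefficient is $1/(240\bar\chi)$. Hence $c_k$ is a fixed positive multiple of $|k|^2-H(k)/\bar\chi$.

By the Hecke–Schoeneberg theorem, the theta series of $E_8$ weighted by a harmonic form of degree $8$ is a cusp form of weight $12$ for $SL_2(\mathbb Z)$ (Ebeling, 2013, Ch. 3). That space is spanned by the discriminant. With $Q=e^{-\beta}$, comparing first coefficients gives
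$$\sum_k\frac{H(k)}{\bar\chi}\,Q^{|k|^2}=240\,Q\prod_{j\ge1}(1-Q^j)^{24}\le240\,Q.$$
The first two shells have $240$ and $2160$ vectors, so $\sum_k|k|^2Q^{|k|^2}\ge240Q+4320Q^2$. The difference is at least $4320e^{-2\beta}$. ∎

For the ring we set $\kappa=1$, and omit all conditions involving $c_k$.

## Appendix B. Details of wave vector selection

Write $\hat\theta=\theta/|\theta|$, with $\hat0$ any point of $U$. For a probability measure $\mu$ on $\Omega$ satisfying (2), define
$$\mathcal E(\mu)=\int\Big[\Big(\frac\lambda{\lambda_0}-1\Big)^2+\lambda_0^{\,n-2}\chi(\hat\theta)\Big]d\mu.$$

**Lemma 5.** *Let $\gamma\ge0$ be finitely supported on $\Lambda$, and put $\Phi=\sum_k\gamma(k)\phi_k$. Suppose that, for some $\nu\in R$,*
$$\sum_k\gamma(k)|k|^{10}\le C_1,\qquad\gamma(2\nu)\ge1/C_1,\qquad\sum_k\gamma(k)c_k\ge1/C_1.$$
*There are $c,C>0$, depending only on $\Lambda$ and $C_1$, with the following property. If $0<\lambda_0\le c$ and the probability measures $\mu,\mu'$ both satisfy (2), then*
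$$\int\Phi\,d(\mu-\mu')\ge\lambda_0^2\big[c\,\mathcal E(\mu)-C\,\mathcal E(\mu')-C\lambda_0^{\,n-1}\big].$$

*Proof.* The Taylor terms of $\lambda$ and $\Phi$ below degree $2n$ are radial. Inverting the series for $\lambda$ expresses $|\theta|^2$ as a polynomial $2d\lambda+\cdots$, with error $O(\lambda^n)$. Since $\Phi$ begins in degree four and $2n+2\le10$, we obtain on $\Omega$
$$\Phi=f(\lambda)+h\,\lambda^n\chi(\hat\theta)+O(\lambda^{n+1}).\tag{7}$$
Here $f(\lambda)=f_2\lambda^2+\dots+f_n\lambda^n$ has bounded coefficients, and $h=(2d)^n\sum_k\gamma(k)c_k\asymp1$. For the ring the middle term is absent.

Lemma 2 gives $\Phi\ge2\gamma(2\nu)\lambda^2$, so $\Phi\asymp\lambda^2$ on all of $\Omega$. Letting $\theta\to0$ along a direction in $U$ shows that $f_2\asymp1$.

Let $f_0$ be the tangent line to $f$ at $\lambda_0$, and put $\Xi=(\lambda-\lambda_0)^2+\lambda_0^n\chi(\hat\theta)$. We claim that on $\Omega$
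$$c\,\Xi-C\lambda_0^{n+1}\le\Phi-f_0(\lambda)\le C\,\Xi+C\lambda_0^{n+1}.\tag{8}$$

First, $|f_0(\lambda)|\le C\lambda_0(\lambda+\lambda_0)$. So for a large constant $C_2$ and $\lambda\ge C_2\lambda_0$, both $\Phi-f_0(\lambda)$ and $\Xi$ are comparable to $\lambda^2$.

Now let $\lambda\le C_2\lambda_0$, with $\lambda_0$ small. Then $f''\asymp1$ on this range, so $f-f_0\asymp(\lambda-\lambda_0)^2$. The error in (7) is $O(\lambda_0^{n+1})$. Finally,
$$(\lambda-\lambda_0)^2+\lambda^n\chi(\hat\theta)\asymp\Xi.$$
This is clear if $|\lambda-\lambda_0|\le\lambda_0/2$. Otherwise both sides are comparable to $(\lambda-\lambda_0)^2$. This proves (8).

Integrate the lower bound in (8) against $\mu$ and the upper bound against $\mu'$. By (2), the integrals of $f_0(\lambda)$ cancel. ∎

## Appendix C. Details of the trial configuration

An exactly periodic code would confuse its repeats. We therefore add a small aperiodic component, which separates nearby repeats, and a wide envelope, which removes distant ones.

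Let $B=\{k:|k|\le L^2\}$. For large $N$ this ball embeds in $\mathcal X$, and $|B|=O(L^{2d})$.

**Lemma 6.** *Let $\beta$ and $s$ range over compact subsets of $(0,\infty)$ and $\mathbb R$, and put $W=L+s$. For large $N$ there is a configuration with a $G$-invariant kernel $K'$ having exactly these values of $W$ and $\beta$. The kernel vanishes outside $B$. On $B$ it equals $W\int\cos(k\cdot\theta)\,d\mu'$, for a $G$-invariant probability measure $\mu'$ on $\Omega$ satisfying (2). Uniformly in $\beta$ and $s$:*

*(a) $\mathcal E(\mu')\le C\lambda_0^{\,n-2}\delta$.*

*(b) $w'(k)\le e^{-c|k|^2}+L^{-2d-21}$ for all $k\in\mathcal X$.*

*(c) $\sum_{k\in B\setminus\{0\}}|k|^{10}\,|w'(k)-e^{-\beta|k|^2}|\to0$, and $Z'=\Theta(\beta)+e^{-s}+o(1)$.*

*Proof.* Let $\zeta$ be the autocorrelation of a smooth nonnegative radial function supported in the ball of radius $1/2$, normalized so that $\zeta(0)=1$. Then $0\le\zeta\le1$, and $\zeta$ vanishes outside the unit ball. It is the characteristic function of a rotation-invariant random vector $Y$ with a Schwartz density.

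Let $X$ be independent of $Y$. With probability $1-C_3\delta$, it is uniform on $U$. Otherwise it is uniform on the unit sphere, or on $[-1,1]$ if $d=1$. The constant $C_3$ is chosen below. Put
$$\theta=\omega X+L^{-2}Y.$$
The mean $\mathbb E\lambda(\theta)$ is continuous in $\omega$. For small $\omega$ it is comparable to $\omega^2$, up to $O(L^{-4})$. So we can choose $\omega\asymp L^{-1/2}$ with $\mathbb E\lambda(\theta)=\beta/W$.

Let $\mu'$ be the law of $\theta$ reduced modulo $2\pi\Lambda^*$. Then
$$K'(k)=W\,\zeta(k/L^2)\,\mathbb E\cos(\omega k\cdot X)$$
is supported in $B$, and its Fourier transform on $\Lambda$ is nonnegative. Its discrete Fourier coefficients on $\mathcal X$ are values of that transform. So $K'$ is a Gram kernel on $\mathcal X$, and it is realizable because $D\ge M$.

(a) We have $|\lambda(\theta)-\lambda(\omega X)|\le C(\omega L^{-2}|Y|+L^{-4}|Y|^2)$. After division by $\lambda_0$, this has mean square $O(L^{-3})$.

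The value $\lambda(\omega X)$ is constant for $X\in U$. Otherwise it differs from that constant by $O(\lambda_0^{n-1})$. For $n=2$ this is trivial. For $n\ge3$ it holds because $|X|=1$ and $\lambda$ is radial below degree $2n$. Hence the variance of $\lambda(\theta)/\lambda_0$ is $O(\delta\lambda_0^{2n-4}+L^{-3})$.

By (4), the mean of $\chi(\hat\theta)$ is $O(\delta+\omega^{-2}L^{-4})=O(\delta)$. Since $2\le n\le4$ and $\lambda_0\asymp1/L$, (a) follows.

(b) Outside $B$ we have $\psi'=W$, which suffices. On $B$,
$$\psi'(k)\ge W\min\{1,\ 1-\mathbb E\cos(\omega k\cdot X)\}.$$
If $\omega|k|\le1$, this is at least $cW\omega^2|k|^2\ge c'|k|^2$. If $\omega|k|\ge1$, the characteristic function of the sphere or interval is at most $1-c_d$ at $\omega k$, where $c_d>0$ depends only on $d$. Then $\psi'(k)\ge c_dC_3\delta W$. For large $C_3$, this is at least $(2d+21)\log L$.

(c) For fixed $k$, identity (3) and part (a) give
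$$0\le\beta|k|^2-\psi'(k)\le C|k|^4\,W\!\int\lambda^2\,d\mu'=O(1/L).$$
Part (b) controls the tail of the sum, which proves the first claim. The states outside $B$ contribute $(M-|B|)e^{-W}=e^{-s}+o(1)$ to $Z'$. ∎

## Appendix D. Preliminary bounds on an optimum

Here we choose $b_0$ and prove Theorem 3(i). Take a symmetric optimum, and put $s=W-L$. All error terms are uniform in $b$.

**A lower bound on $Z$.** On $B$, Lemma 2 and (3) give $\psi(k)\le\beta|k|^2$. Outside $B$, use $e^K\ge1+K$, together with $\sum_kK(k)=0$ and $|K|\le W$. This gives
$$Z\ge\sum_{k\in B\setminus\{0\}}e^{-\beta|k|^2}+e^{-s}\Big(1-\frac{|B|(1+W)}M\Big).\tag{9}$$

**An upper bound on the cost.** By (1) and $\epsilon\le1$, every invariant kernel has $p_{int}(\nu)\ge e^{-\beta}/(Z(1+Z)^2)$. Lemma 6 therefore shows that the optimal cost is at most $aL+T+o(1)$, where
$$T=\inf_{\beta'>0,\ s'\in\mathbb R}\Big\{as'+\beta'+\log\big(\Theta(\beta')+e^{-s'}\big)+2\log\big(1+\Theta(\beta')+e^{-s'}\big)\Big\}.$$
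Put $Z_*=e^{T/(1-a)}$. The inequalities $\Theta+e^{-s'}\ge\Theta^{1-a}e^{-as'}$ and $\Theta(\beta')\ge|R|e^{-\beta'}$ give $Z_*\ge|R|$. Taking $\beta'$ large and then $s'$ large shows that
$$Z_*\to|R|\quad\text{as }a\to0.\tag{10}$$

**Consequences for every bias.** The cost bound says that $p_{int}(\nu)\ge e^{as-T-o(1)}$. In particular $s\le C$. Then (9) gives $Z\ge(1-o(1))e^{-s}$, and so
$$(1-o(1))\,e^{-T}Z^{-a}\le p_{int}(\nu)\le\max_kq(k)\le1/Z.$$
It follows that
$$Z\le Z_*+o(1),\qquad p_{int}(\nu)\ge1/Z_*-o(1),\qquad|s|\le C,\qquad Z\ge c.\tag{11}$$

Let $\bar Z=\max\{Z_*,2|R|\}$, and define $\beta_0$ by $\Theta(\beta_0)=3\bar Z$. By (9) and (11), $\beta\ge\beta_0$ for large $N$. Take $\kappa$ from Lemma 4 for this $\beta_0$, and set
$$\eta_0=\frac{\kappa}{320\,\bar Z}.$$

**Choosing $b_0$.** We need $\eta\le\eta_0$. Since $\eta\le e^{-b}Z\le2e^{-b}\bar Z$, the choice $b_0=\log(2\bar Z/\eta_0)$ always works.

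For small $a$, no restriction on $b$ is needed. By (10), in this case $\bar Z=2|R|$, so $\eta_0$ depends only on $\Lambda$. Let $\tau$ be the mass of $p_{int}$ outside $R$. By (11),
$$\tau\le1-|R|/Z_*+o(1),\qquad1-\eta\ge\frac1{1+Z}\ge\frac1{4|R|}.$$
By (1), $(1-\eta)^2(1-q(R))\le\tau$. So $q(R)\ge1/2$ once $\tau$ is small. Then
$$\tau\ge p_{int}(0)\ge2\eta(1-\eta)\sum_kq(k)^2\ge\frac{\eta}{8|R|^2}.$$
By (10), $\eta\le\eta_0$ for all sufficiently small $a$, all large $N$, and every $b\ge0$.

**Bounding $\beta$.** Equation (1) gives $q(\nu)\ge p_{int}(\nu)-2\eta$. With $\eta\le\eta_0$ and (11), we obtain
$$\frac{e^{-\beta}}Z=q(\nu)\ge\frac1{2\bar Z}.\tag{12}$$
Since $Z\ge c$, this gives $\beta\le C$, which completes (i). Inequality (9) now reads
$$Z\ge\Theta(\beta)+e^{-s}-o(1).\tag{13}$$

## Appendix E. Details of the final comparison

Take a symmetric optimum with $b\ge b_0$. Let primes denote the trial configuration of Lemma 6 with the same $W$ and $\beta$. The two configurations have equal penalties, and $w=w'$ on $R$. By (13), Lemma 6(c) and $Z\ge c$, we have $Z'\le2Z$ for large $N$.

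**Accounting for encoding noise.** Fix $\nu\in R$. For $f\ge0$ on $\mathcal X$ with total mass $Z_f>0$, put
$$F(f)=\log Z_f+2\log(1+\epsilon Z_f)-\log\big[e^{-\beta}+2\epsilon(f*f)(\nu)+\epsilon^2(f*f*f)(\nu)\big].$$
By (1), the two costs are $aW+F(w)$ and $aW+F(w')$. Integrating the gradient of $F$ along the segment from $w'$ to $w$ gives
$$0\ge F(w)-F(w')=\sum_{k\ne0}\big(F_0-\rho(k)\big)\big(w(k)-w'(k)\big).$$
The constant $F_0$ comes from the first two terms of $F$. Since $Z_f\le2Z$ on the segment, $F_0\ge1/(2Z)$. The quantity $\rho(k)\ge0$ is the average over the segment of
$$\frac{4\epsilon f(\nu-k)+3\epsilon^2(f*f)(\nu-k)}{e^{-\beta}+2\epsilon(f*f)(\nu)+\epsilon^2(f*f*f)(\nu)}.$$
We have $\epsilon Z=\eta/(1-\eta)\le2\eta\le1$. With (12), this gives
$$\frac1{F_0}\sum_k\rho(k)\le2Ze^\beta\big(8\epsilon Z+12\epsilon^2Z^2\big)\le160\,\bar Z\eta\le\frac\kappa2.$$
Put $t(k)=1-\rho(k)/F_0$. We have shown that
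$$\sum_{k\ne0}t(k)\big(w(k)-w'(k)\big)\le0,\qquad1-\frac\kappa2\le t(k)\le1,\qquad\sum_{k\ne0}\big(1-t(k)\big)\le1.\tag{14}$$

**Reducing to a linear problem.** Put $y=\psi'-\psi=K-K'$. For $k\ne0$,
$$w-w'=w'y+\Delta,\qquad\Delta=w'(e^y-1-y)\ge0.$$
Outside $B$, we have $w'=e^{-W}$ and $y=K$. The optimum is centered, so (14) gives
$$\sum_{k\notin B}t\,w'y\ge-e^{-W}W(|B|+1)\ge-CL^{2d+1}/M.$$
On $B$, identity (3) gives $y(k)=W\int\phi_k\,d(\mu-\mu')$. Let $\gamma=t\,w'$ on $B\setminus\{0\}$, let $\gamma=0$ elsewhere, and put $\Phi=\sum_k\gamma(k)\phi_k$. Then (14) implies
$$W\int\Phi\,d(\mu-\mu')+\frac12\sum_{k\ne0}\Delta(k)\le CL^{2d+1}/M.\tag{15}$$

The weight $\gamma$ satisfies the hypotheses of Lemma 5, with $C_1$ independent of $N$ and $b$. The first two follow from Lemma 6(c) and $1/2\le t\le1$. For the third, Lemma 6(c), (14) and Lemma 4 give
$$\sum_k\gamma(k)c_k\ge\sum_k\Big(c_k-\frac\kappa2|c_k|\Big)e^{-\beta|k|^2}-o(1)\ge\frac12\sum_kc_ke^{-\beta|k|^2}-o(1).$$
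This is bounded below by a positive constant, since $\beta$ stays in a compact subset of $(0,\infty)$.

Insert Lemma 5 and Lemma 6(a) into (15). Since $W\asymp L$, $\lambda_0\asymp1/L$ and $M=e^L$, we get
$$\mathcal E(\mu)\le C\lambda_0^{\,n-2}\delta,\qquad\sum_{k\ne0}\Delta(k)\le C\delta/L.\tag{16}$$

**Proof of (ii).** Put $\omega_0=\sqrt{2d\lambda_0}$, so that $\omega_0U=(2\pi/\ell)V$. By (16), both $(\lambda/\lambda_0-1)^2$ and $\chi(\hat\theta)$ have $\mu$-mean $O(\delta)$. On $\Omega$ we have $|\theta|=\sqrt{2d\lambda}+O(\lambda)$. Hence
$$\big(|\theta|/\omega_0-1\big)^2\le2\big(\lambda/\lambda_0-1\big)^2+C\lambda^2/\lambda_0,$$
and the right side also has mean $O(\delta)$.

Draw $\theta$ from $\mu$, and let $\theta^*$ be a nearest point of $\omega_0U$, with ties broken uniformly. Combining these estimates with (4),
$$\mathbb E|\theta-\theta^*|^2\le C\delta/\ell^2.\tag{17}$$
Since $\mu$ is $G$-invariant and $U$ is one orbit, $\theta^*$ is uniform on $(2\pi/\ell)V$. Therefore
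$$\big|K(k)/W-\Gamma(k/\ell)\big|=\big|\mathbb E\cos(k\cdot\theta)-\mathbb E\cos(k\cdot\theta^*)\big|\le C\sqrt\delta\,|k|/\ell.$$

**Proof of (iii).** We have $\ell z\cdot\theta^*\in2\pi\mathbb Z$ and $|k-\ell z|=O(1)$. So
$$1-\cos(k\cdot\theta)\le|k|^2|\theta-\theta^*|^2+|k-\ell z|^2\omega_0^2.$$
By (17), $\psi(k)\le CW(|z|^2\delta+1/L)\le C|z|^2\log L$.

For the lower bound, $|k|\ge c\sqrt L$ in $\mathcal X$ once $N$ is large in terms of $z$. Lemma 6(b) then gives $w'(k)\le L^{-4}$. Since $|y|\le2W$, (16) gives
$$w(k)=\Delta(k)+w'(k)\big(1+y(k)\big)\le C\delta/L+CL^{-3}\le1/L.$$
Thus $\|r_{x+k}-r_x\|^2=2\psi(k)\ge2\log L$.

**Proof of (iv).** At $b=\infty$, Proposition 1 identifies the symmetric optimum with the global minimizer. By (1) and (13),
$$J-aL=as+\beta+\log Z\ge j(\beta,s)-o(1),\qquad j(\beta,s)=as+\beta+\log\big(\Theta(\beta)+e^{-s}\big).$$
Lemma 6 gives $J-aL\le\inf j+o(1)$. Since $(\beta,s)$ stays in a compact set, each of its limit points minimizes $j$.

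For fixed $\beta$, the unique best $s$ satisfies $e^{-s}=a\Theta(\beta)/(1-a)$. Up to a constant, this leaves the strictly convex function $\beta+(1-a)\log\Theta(\beta)$. As $\beta$ runs from $0$ to $\infty$, the ratio $-\Theta'/\Theta$ decreases from $\infty$ to $1$. So there is a unique minimizer, at which $-\Theta'/\Theta=1/(1-a)=2/(2-\alpha)$. This completes the proof of Theorem 3. ∎
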